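# Local-Learning-Based Feature Selection Is PPAD-Complete at Every Kernel Width

Claude

*Autonomous unpublished manuscript*

## Abstract

The local-learning-based feature-selection algorithm of Sun, Todorovic, and Goodison (LOGO) defines its feature weights as a fixed point of a sequence of convex problems. It was stated to converge to a unique solution once the kernel width $\sigma$ is large. We determine how accurately a solution can be computed in the worst case. Accuracy is measured by the violation of the optimality conditions, features lie in $[-1,1]$, and the penalty per sample is a constant in $(0,1/3]$. For every fixed $\sigma>0$, reaching an accuracy inverse polynomial in the number of features is PPAD-complete, and hence as hard as finding a Nash equilibrium. When $\sigma\ge1$ is part of the input, the boundary of tractability has exponent $3/2$. A new algorithm attains accuracy $O(\sigma^{-3/2})$ in time polynomial in $\sigma$ and the data size, whereas accuracy $\sigma^{-3/2-\delta}$ is PPAD-complete for every $\delta>0$. We also give eight samples on which, for any penalty per sample up to $1/8$, the original iteration oscillates at every kernel width. This refutes its convergence theorem as stated.

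**Index Terms:** Feature selection; local learning; fixed point; computational complexity; Nash equilibrium

## 1 INTRODUCTION

Feature selection by local learning is circular: the neighbors of a sample determine the feature weights, and the weights determine the neighbors. LOGO [1] resolves this by iteration. It estimates the neighbors with a kernel of width $\sigma$, fits an $\ell_1$-regularized logistic regression to the resulting margins, and repeats. Theorem 2 of [1] states that, for sufficiently large $\sigma$, the iteration converges to the same solution from every initial point.

In this paper, we ask how far such a guarantee can be taken, by this or any other algorithm. We measure a weight vector by its *residual*, the largest violation of the optimality conditions that define a solution. Consider $N$ samples with $J$ features in $[-1,1]$, and regularization parameter $\lambda$. We obtain three results.

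1. On one data set with eight samples and three features, the iteration fails to converge for every $\sigma>0$ and $0<\lambda\le1$. For fixed $\lambda$, its residual remains $\Omega(1/\sigma)$ as $\sigma$ grows (Theorem 1).
2. For fixed $\lambda/N$ and $\sigma\ge1$, a different algorithm attains residual $O(\sigma^{-3/2})$ on every data set, in $O(\sigma^3N^2J)$ operations (Theorem 2).
3. For fixed $\lambda/N\le1/3$, improving the exponent $3/2$ is PPAD-complete. So is attaining residual $J^{-\delta}$, for any fixed $\delta>0$ and any fixed kernel width (Theorem 4 and Corollary 1).

The third result is the main one. It shows that damping, averaging, or a better initial point cannot provide a general polynomial-time guarantee, unless every problem in PPAD can be solved in polynomial time. The hard data sets are simple: one class is a single repeated point, and the other lies on the vertices of a cube.

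Section 2 discusses prior work. Section 3 defines the problem and proves the first two results. Section 4 proves the lower bound, and Section 5 discusses the origins and limits of the arguments.

## 2 LITERATURE REVIEW

Neighbor-based weighting methods fall into two groups. Those in the first group optimize one objective, as do Simba [4] and neighborhood components analysis (NCA) [5]. Globally optimal similarity weights can be nonunique and hard to find [6]. Approximate stationary points of an efficiently computable smooth objective, however, can be found within the class $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ [7]. For a large-margin triplet loss, this task is CLS-complete [8].

Methods in the second group repeatedly solve a problem whose neighbors are frozen at the previous iterate. I-RELIEF [3], which iterates RELIEF [2], and LOGO belong to this group. Their published convergence analyses rest on the Banach fixed point theorem. We know of no published complexity lower bound for their fixed points.

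The closest results concern performative prediction, where a model is retrained on a distribution that depends on the previous model. Perdomo et al. [9] prove convergence for smooth, strongly convex losses when this dependence is weak, and show that it can fail without strong convexity. Anagnostides et al. [10] prove that stable points are PPAD-complete to find just beyond the contraction threshold. Their reduction chooses the distribution map, and writes the hard problem directly into it. That freedom is unavailable here. The loss, kernel, and distance are prescribed, and a reduction may choose only a static labeled sample. We show that hardness persists under this restriction, and determine the power of the kernel width at which it begins.

## 3 THE ALGORITHM

Let $\{(\mathbf x_n,y_n)\}_{n=1}^N\subset[-1,1]^J\times\{\pm1\}$ contain at least two samples of each class. We write $\|\cdot\|$ for the $\ell_1$ norm and $|\cdot|$ for the elementwise absolute value. The *misses* of sample $n$ are $\mathcal M_n=\{i:y_i\ne y_n\}$, and its *hits* are $\mathcal H_n=\{i\ne n:y_i=y_n\}$. For $\mathbf w\ge0$, put $k_{ni}=\exp(-\mathbf w^T|\mathbf x_n-\mathbf x_i|/\sigma)$ and

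$$
\mathbf z_n(\mathbf w)=\frac{\sum_{i\in\mathcal M_n}k_{ni}|\mathbf x_n-\mathbf x_i|}{\sum_{i\in\mathcal M_n}k_{ni}}-\frac{\sum_{i\in\mathcal H_n}k_{ni}|\mathbf x_n-\mathbf x_i|}{\sum_{i\in\mathcal H_n}k_{ni}} .
$$

The margin of sample $n$ is $\rho_n(\mathbf w)=\mathbf w^T\mathbf z_n(\mathbf w)$. Let $\ell(x)=\ln(1+e^{-x})$, $a(x)=-\ell'(x)=1/(1+e^x)$, and $\kappa=\lambda/N>0$. Starting from $\mathbf w^{(0)}=\mathbf 1$, LOGO computes

$$
\mathbf w^{(t+1)}\in\arg\min_{\mathbf v\ge0}L(\mathbf v\mid\mathbf w^{(t)}),\qquad
L(\mathbf v\mid\mathbf w)=\frac1N\sum_n\ell\big(\mathbf v^T\mathbf z_n(\mathbf w)\big)+\kappa\mathbf 1^T\mathbf v. \tag{1}
$$

It stops when $\|\mathbf w^{(t+1)}-\mathbf w^{(t)}\|_2<\theta$. Comparison with $\mathbf v=0$ shows that every minimizer has $\|\mathbf v\|\le1/\kappa$.

We call $\mathbf w$ a *solution* if it minimizes $L(\cdot\mid\mathbf w)$. The gradient of this function at $\mathbf w$ is

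$$
\mathbf G(\mathbf w)=\kappa\mathbf 1-\frac1N\sum_na(\rho_n(\mathbf w))\,\mathbf z_n(\mathbf w).
$$

**Definition 1.** *A vector field $\mathbf g$ is $\eta$-stationary at $\mathbf w\ge0$ if $g_j(\mathbf w)\ge-\eta$ for all $j$, and $g_j(\mathbf w)\le\eta$ whenever $w_j>0$. The residual $r(\mathbf w)$ is the least $\eta\ge0$ for which $\mathbf G$ is $\eta$-stationary at $\mathbf w$.*

By convexity, $\mathbf w$ is a solution exactly when $r(\mathbf w)=0$. We will also use the smoothed margin

$$
\phi_n(\mathbf w)=\sigma\ln\Big(\frac1{|\mathcal H_n|}\sum_{i\in\mathcal H_n}k_{ni}\Big)-\sigma\ln\Big(\frac1{|\mathcal M_n|}\sum_{i\in\mathcal M_n}k_{ni}\Big).
$$

**Lemma 1.** *The following hold for all $\mathbf v,\mathbf w\ge0$.*

*(a) $\nabla\phi_n=\mathbf z_n$ and $\|\mathbf z_n\|_\infty\le2$. The entries of $\nabla^2\phi_n$ are at most $2/\sigma$ in absolute value, and $|\rho_n(\mathbf w)-\phi_n(\mathbf w)|\le\|\mathbf w\|^2/\sigma$.*

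*(b) $\|\mathbf G(\mathbf v)-\nabla_{\mathbf v}L(\mathbf v\mid\mathbf w)\|_\infty\le(2+\|\mathbf v\|)\,\|\mathbf v-\mathbf w\|/\sigma$.*

*(c) If $G_j(\mathbf w)\le\eta<\kappa$ whenever $w_j>0$, then $\|\mathbf w\|\le1/(e(\kappa-\eta))$.*

*Proof.* Differentiation gives $\nabla\phi_n=\mathbf z_n$, a difference of two vectors in $[0,2]^J$. It also shows that $\sigma\nabla^2\phi_n$ is a difference of two covariance matrices of random vectors in $[0,2]^J$. Since $\phi_n(0)=0$, Taylor's theorem at $\mathbf w$ completes (a). Part (b) follows from (a), $0<a<1$, and $|a'|\le1/4$. For (c), the inequality $xa(x)\le1/e$ gives $\eta\|\mathbf w\|\ge\mathbf w^T\mathbf G(\mathbf w)\ge\kappa\|\mathbf w\|-1/e$. ∎

### 3.1 Convergence Analysis

We first show that neither conclusion of [1, Theorem 2] holds for all data sets.

**Theorem 1.** *Let $\sigma>0$ and $0<\lambda\le1$.*

*(a) Take two copies of each of $\pm(0.1,0.1,0.05)$ as the positive class, and two copies of each of $\pm(1,-1,0.5)$ as the negative class. For $t\ge1$, the iterate $\mathbf w^{(t)}$ is supported on feature 2 when $t$ is odd and on feature 1 when $t$ is even. Its nonzero weight is at least $1/40$. If $\sigma\ge1$, then $r(\mathbf w^{(t)})\ge c_\lambda/\sigma$, where $c_\lambda>0$ depends only on $\lambda$.*

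*(b) Take four copies of $(0,0)$ as the positive class, and the four points $(\pm1,\pm1)$ as the negative class. There are two nonzero solutions with disjoint supports.*

*Proof.* (a) Feature 3 is half of feature 1. Put $D=w_1+w_3/2-w_2$ and $\omega=0.1\tanh(0.1D/\sigma)$. In the first two coordinates, every sample differs from two of its misses by $(0.9,1.1)$ and from the other two by $(1.1,0.9)$. The weighted mean is $(1-\omega,1+\omega)$.

The hits of a sample are its duplicate and two copies of its negative. The latter have total probability at most $2/3$. Hence

$$
\mathbf z_n(\mathbf w)=\big(b_n-\omega,\;b_n+\omega,\;(b_n-\omega)/2\big),
$$

where $b_n\in[13/15,1]$ for positive samples and $b_n\in[-1/3,1]$ for negative ones.

Let $\mathbf v$ minimize $L(\cdot\mid\mathbf w)$. Then $v_3=0$, since half as much weight on feature 1 gives the same margins at a lower penalty. If $D>0$, then also $v_1=0$, since moving weight to feature 2 increases every margin. Along feature 2, the derivative of $L$ at zero is at most $1/8-2/15=-1/120$. The second derivative is everywhere at most $1.1^2/4<1/3$. Thus $v_2\ge1/40$, and the next value of $D$ is negative. The case $D<0$ is symmetric, and initially $D=1/2$.

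Suppose that an iterate is supported on $j\in\{1,2\}$, and let $j'=3-j$. Then

$$
2r\ge G_j-G_{j'}=\frac{2|\omega|}N\sum_na(\rho_n)\ge2|\omega|\,a(2/\kappa).
$$

Since $|D|\ge1/40$, the residual bound follows.

(b) At $\mathbf w=0$, the vector $\mathbf z_n$ equals $(1,1)$ for positive samples and $(-1/3,-1/3)$ for negative ones. Hence $G_1(0)=\kappa-1/6<0$. By Lemma 1(c) and continuity, $G_1(w,0)=0$ for some $w>0$.

At this point, a negative sample has hit differences $(2,0)$, $(0,2)$, and $(2,2)$, and the first has less kernel weight than the second. All miss differences equal $(1,1)$. Therefore the first coordinate of every $\mathbf z_n$ is at least its second, and $G_2\ge G_1=0$. Thus $(w,0)$ is a solution, and by symmetry so is $(0,w)$. ∎

The proof in [1] uses the uniqueness of the minimizer in (1) at $\sigma=\infty$. This can fail when the vectors $\mathbf z_n(0)$ do not span $\mathbb R^J$, as in both examples.

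### 3.2 A Two-Stage Algorithm and Its Computational Complexity

A smaller residual can always be attained. Define

$$
F(\mathbf w)=\frac1N\sum_n\ell(\phi_n(\mathbf w))+\kappa\mathbf 1^T\mathbf w .
$$

The routine $\mathrm{Descend}(f,\mathbf w,\eta')$ starts at $\mathbf w$. While $\nabla f$ is not $\eta'$-stationary, it picks a violating coordinate $j$ and changes it by $-h\,\mathrm{sign}(\partial_jf)$.

> **Algorithm 1.** Two-stage feature selection.
>
> **Input:** Data, kernel width $\sigma\ge1$, penalty $\kappa$
>
> **Output:** Feature weights $\mathbf v$
>
> 1. Set $\eta=\sigma^{-3/2}$ and $h=\eta/16$.
> 2. Compute $\mathbf w=\mathrm{Descend}(F,0,\eta/4)$.
> 3. Compute $\mathbf v=\mathrm{Descend}(L(\cdot\mid\mathbf w),\mathbf w,\eta)$.

**Theorem 2.** *For every data set in $[-1,1]^J$ and every $\sigma\ge1$, Algorithm 1 returns $\mathbf v\ge0$ with $r(\mathbf v)=O(\sigma^{-3/2})$. It uses $O(\sigma^3N^2J)$ arithmetic operations, exponentials, and logarithms. The constants depend only on $\kappa$.*

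*Proof.* All coordinates remain nonnegative multiples of $h$. By Lemma 1(a), the second derivatives along coordinates are at most 3 for $F$ and at most 1 for $L(\cdot\mid\mathbf w)$.

Each step of the first stage lowers $F$ by at least $h\eta/4-3h^2/2\ge\eta^2/128$. Since $F(0)=\ln2$ and $F(\mathbf w)\ge\kappa\|\mathbf w\|$, this stage ends within $128\sigma^3$ steps, with $\|\mathbf w\|\le1/\kappa$.

Write $\phi_n=\phi_n(\mathbf w)$. For every real $x$,

$$
0\le\ell(x)-\ell(\phi_n)-\ell'(\phi_n)(x-\phi_n)\le(x-\phi_n)^2/8 .
$$

Apply the upper bound at $x=\rho_n(\mathbf w)$ and the lower bound at $x=\mathbf v^T\mathbf z_n(\mathbf w)$. By Lemma 1(a) and the stationarity of $\nabla F$, every $\mathbf v\ge0$ satisfies

$$
L(\mathbf w\mid\mathbf w)-L(\mathbf v\mid\mathbf w)\le\frac1{8\kappa^4\sigma^2}+(\mathbf w-\mathbf v)^T\nabla F(\mathbf w)\le\frac1{8\kappa^4\sigma^2}+\frac\eta4\|\mathbf v-\mathbf w\|. \tag{2}
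$$

After $k$ steps of the second stage, the left side is at least $kh\eta/2$, while $\|\mathbf v-\mathbf w\|\le kh$. Hence $kh\le1/(2\kappa^4\sqrt\sigma)$. This stage therefore takes $O(\sigma)$ steps and moves a distance $O(\sigma^{-1/2})$. Lemma 1(b) gives $r(\mathbf v)\le\eta+O(\sigma^{-3/2})$. Each step of either stage costs $O(N^2J)$. ∎

The same proof applies when derivatives are computed to within a small multiple of $\eta$, so the running time is also polynomial in the bit model.

## 4 ANALYSIS OF COMPUTATIONAL HARDNESS

We begin with the problem from which we reduce. A two-player game is a pair of matrices $\mathbf A,\mathbf B\in[0,1]^{m\times m}$. Probability vectors $\mathbf x,\mathbf y$ give the players payoffs $\mathbf x^T\mathbf A\mathbf y$ and $\mathbf x^T\mathbf B\mathbf y$. They form a $\xi$-approximate Nash equilibrium if neither player can gain more than $\xi$ by changing strategy. The class PPAD was introduced in [12].

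**Theorem 3 [11].** *Finding a $1/m$-approximate Nash equilibrium of a rational $m\times m$ game is PPAD-complete.*

Our main theorem transfers this hardness to feature selection.

**Theorem 4.** *Fix $\sigma_0>0$ and a rational $\kappa\in(0,1/3]$. Given a rational $m\times m$ game with $m$ sufficiently large, and a rational $\sigma\ge\sigma_0$, one can construct a data set in $[-1,1]^{2m+1}$ with the following property. If*

$$
r(\mathbf w)\le\sigma^{-3/2}m^{-25},
$$

*then two designated blocks of $\mathbf w$, each normalized to sum to one, form a $1/m$-approximate Nash equilibrium. The construction takes time polynomial in $\sigma$ and the input size.*

We will displace one class by $u$ from the center of the other. The loss then contributes a curvature of order $u^2$, and the kernel contributes an opposite curvature of order $1/\sigma$. For a suitable $u$ of order $\sigma^{-1/2}$, the two cancel within each group of features. What remains is a nonsymmetric interaction of order $u/\sigma$, which carries the game.

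Put $\varepsilon=1/\sigma$, and fix $0<p\le\min(1,\sigma_0)/5$ with $1/p$ an integer. Thus $p\le1/5$ and $p\varepsilon\le1/5$. In Sections 4.1 and 4.2, implied constants depend only on $\sigma_0$ and $p$. In particular, $\varepsilon=O(1)$.

### 4.1 Expansion of the Gradient

Let the negative class consist of $N_-$ vectors $\mathbf s\in\{\pm1\}^J$, and let $\mathrm E$ denote the average over them. Assume that $\mathrm E\,\mathbf s=0$, and put

$$
M_{jk}=\mathrm E\,s_js_k,\qquad T_{jkl}=\mathrm E\,s_js_ks_l .
$$

Then $M_{jj}=1$, and $T_{jkl}=0$ whenever two indices coincide. Let the positive class consist of $N_-/p$ copies of $-u\mathbf 1$, where $0<u\le1$. We use the penalty per sample $\kappa'=\kappa_1/(1+p)$, with $\kappa_1$ to be chosen, and write $\mathbf g=(1+p)\mathbf G$.

**Lemma 2.** *Let $u^2\le4\varepsilon$, $\|\mathbf w\|\le1$, and $\alpha=a(\|\mathbf w\|)$. Then*

$$
\begin{aligned}
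g_j(\mathbf w)={}&\kappa_1-\alpha+\zeta+\sum_k\Big[\Big(\alpha\varepsilon+\frac p4\Big)u^2M_{jk}-\frac{p\varepsilon}2M_{jk}^2\Big]w_k\\
&+\sum_{k,l}\Big[\frac{p\varepsilon u}4(M_{kl}+M_{jk})T_{jkl}-\frac{\alpha\varepsilon^2u^3}2T_{jkl}-\frac{p\varepsilon^2}4T_{jkl}^2\Big]w_kw_l\\
&+O\big(\varepsilon^2\|\mathbf w\|^3+1/N_-\big),
\end{aligned} \tag{3}
$$

*where $\zeta=O(\varepsilon^2\|\mathbf w\|^2)$ does not depend on $j$.*

*Proof.* Let $K(\boldsymbol\xi)=\ln\mathrm E\exp(\boldsymbol\xi^T\mathbf s)$. Its derivatives are joint cumulants of signs under a tilted distribution. Those of order two are bounded by 1, and those of order four by an absolute constant. Hence $|\partial_jK(\boldsymbol\xi)|\le\|\boldsymbol\xi\|$ and

$$
\partial_jK(\boldsymbol\xi)=\sum_kM_{jk}\xi_k+\frac12\sum_{k,l}T_{jkl}\xi_k\xi_l+O(\|\boldsymbol\xi\|^3). \tag{4}
$$

In coordinate $j$, differences between the classes equal $1+us_j$, and differences within the negative class equal $1-s_js_j'$. Writing $\circ$ for the elementwise product, the margin vectors of a positive sample and of a negative sample $\mathbf s$ are therefore

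$$
\mathbf z^+=\mathbf 1+u\nabla K(-\varepsilon u\mathbf w),\qquad
\mathbf z^{\mathbf s}=u\mathbf s+\mathbf s\circ\nabla K(\varepsilon\,\mathbf s\circ\mathbf w)+O(1/N_-). \tag{5}
$$

The last error is coordinatewise. It comes from excluding the sample itself, whose normalized kernel weight would be at most $e^{2\varepsilon}/N_-$. With $\rho^+$ and $\rho^{\mathbf s}$ the corresponding margins,

$$
\mathbf g=\kappa_1\mathbf 1-a(\rho^+)\mathbf z^+-p\,\mathrm E\big[a(\rho^{\mathbf s})\mathbf z^{\mathbf s}\big]. \tag{6}
$$

Since $\rho^+=\|\mathbf w\|+O(\varepsilon u^2\|\mathbf w\|^2)$, the number $\zeta=\alpha-a(\rho^+)$ has the stated size. By (4),

$$
-a(\rho^+)z_j^+=-\alpha+\zeta+\alpha\varepsilon u^2\sum_kM_{jk}w_k-\frac{\alpha\varepsilon^2u^3}2\sum_{k,l}T_{jkl}w_kw_l+O(\varepsilon^2\|\mathbf w\|^3).
$$

For the negative class, the next three identities hold up to $O(\varepsilon^2\|\mathbf w\|^3+1/N_-)$:

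$$
\begin{aligned}
z^{\mathbf s}_j&=us_j+\varepsilon\sum_kM_{jk}s_js_kw_k+\frac{\varepsilon^2}2\sum_{k,l}T_{jkl}s_js_ks_lw_kw_l,\\
\mathrm E\,z_j^{\mathbf s}&=\varepsilon\sum_kM_{jk}^2w_k+\frac{\varepsilon^2}2\sum_{k,l}T_{jkl}^2w_kw_l,\\
\mathrm E\,\rho^{\mathbf s}z_j^{\mathbf s}&=u^2\sum_kM_{jk}w_k+\varepsilon u\sum_{k,l}(M_{kl}+M_{jk})T_{jkl}w_kw_l .
\end{aligned}
$$

Now use $-a(x)=-1/2+x/4+O(|x|^3)$. Since $\|\mathbf z^{\mathbf s}\|_\infty=O(\sqrt\varepsilon+1/N_-)$, the cubic remainder is within the same error. Substitution into (6) gives (3). ∎

### 4.2 Encoding a Game in a Data Set

We divide the $J=2m+1$ features into three groups: a single feature $0$, a group $\mathcal R$ indexed by the rows of the game, and a group $\mathcal C$ indexed by its columns. Set

$$
\gamma=\frac1{4m^2},\qquad c=\frac\gamma4,\qquad\tau=\gamma^4,\qquad q(x)=(1+\gamma)x-x^2 .
$$

The cancellation within groups will come from the identity $q(1)=q(\gamma)=\gamma$. Define

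$$
\mathbf H=\begin{pmatrix}\gamma&q(c)&0\\q(c)&\gamma&0\\0&0&\gamma\end{pmatrix},\qquad
\mathbf X^*=\tau\begin{pmatrix}1\\1\\1+q(c)/\gamma\end{pmatrix}.
$$

Since $0<q(c)\le\gamma/2$, the eigenvalues of $\mathbf H$ are at least $\gamma/2$. Also, $\mathbf H\mathbf X^*=\tau(\gamma+q(c))\mathbf 1$. The entries of $\mathbf X^*$ are the intended total weights of the groups.

Put $\alpha^*=a(\|\mathbf X^*\|)$, and define $u>0$ and $\kappa_1$ by

$$
\Big(\alpha^*\varepsilon+\frac p4\Big)u^2=\frac{p\varepsilon(1+\gamma)}2,\qquad
\kappa_1=\alpha^*-\frac{p\varepsilon}2\tau(\gamma+q(c)). \tag{7}
$$

For large $m$, we have $\kappa_1=1/2-O(\tau)$, $u^2\le\min(1/2,3\varepsilon)$, and $u=\Omega(\sqrt\varepsilon)$.

**The moments.** For distinct features in the same group, prescribe $M_{jk}=\gamma$. For $j\in\mathcal R$ and $k\in\mathcal C$, prescribe

$$
M_{0j}=c,\qquad M_{0k}=0,\qquad T_{0jk}=\gamma(A_{jk}-B_{jk}).
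$$

Apart from permutations of these indices, all third moments are zero. Let

$$
\Gamma=\frac{p\varepsilon uc\gamma\tau}4,\qquad S_{jk}=\alpha^*\varepsilon^2u^3T_{0jk}+\frac{p\varepsilon^2}2T_{0jk}^2,
$$

and prescribe the remaining second moments by

$$
\frac{p\varepsilon(1+\gamma)}2M_{jk}=\tau S_{jk}-\Gamma(2A_{jk}-B_{jk}),\qquad j\in\mathcal R,\ k\in\mathcal C. \tag{8}
$$

These satisfy $M_{jk}=O(\sqrt\varepsilon\,\tau)$. We have thus prescribed a moment $\mu_I$ for every set $I$ of two or three features. At most $3m^2$ of them are nonzero, and for large $m$ each has absolute value at most $\gamma$. Hence $\sum_I|\mu_I|\le3/4$.

**The samples.** Take an integer $n_0\ge\sigma^2/\tau^3$. Replace $u$, $\kappa_1$, and each $\mu_I$ by a multiple of $1/n_0$ within $1/n_0$ of it. By [14], one can construct in polynomial time a multiset $\mathcal S$ of $O(J^3)$ sign vectors on which any six coordinates are independent and uniform. Include each $\mathbf s\in\mathcal S$ in the negative class with multiplicity

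$$
n_0\Big(1+\sum_I\mu_I\prod_{j\in I}s_j\Big).
$$

For large $m$, this is a positive integer. The monomials of degree at most three in distinct coordinates are orthonormal on $\mathcal S$. Therefore $N_-=n_0|\mathcal S|$, the mean is zero, and the second and third moments equal their rounded prescriptions.

Rounding changes the explicit terms of (3) by $O(1/n_0)$. We may consequently use (3) with the unrounded parameters and with error $O(\varepsilon^2(\|\mathbf w\|^3+\tau^3))$.

**Lemma 3.** *Let $m$ be sufficiently large, and let $\mathbf g$ be $\eta$-stationary at $\mathbf w$, where $\eta=\varepsilon^{3/2}\tau^3$. Then the blocks $\mathbf w_{\mathcal R}$ and $\mathbf w_{\mathcal C}$ have norms at least $\tau/2$. After normalization, they form an $O(m^{-2})$-approximate Nash equilibrium.*

*Proof.* We first bound $\|\mathbf w\|$, so that the expansion applies to every candidate. Lemma 1(c) gives $\|\mathbf w\|\le(1+p)/(e(\kappa_1-\eta))<1$.

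Let $\psi(x)=xa(x)$. Then $\psi(x)\le x/2$ for all real $x$. On $[0,1]$, the function $\psi$ is increasing and satisfies $\psi(x)\le x/2-x^2/5$. Since $K$ is convex and $\nabla K(0)=0$, equation (5) gives $0\le\rho^+\le\|\mathbf w\|$. It also gives $\mathrm E\rho^{\mathbf s}\le\varepsilon\|\mathbf w\|^2+O(\|\mathbf w\|/N_-)$. By (6),

$$
\eta\|\mathbf w\|\ge\mathbf w^T\mathbf g\ge\Big(\kappa_1-\frac12-O(1/N_-)\Big)\|\mathbf w\|+\Big(\frac15-\frac{p\varepsilon}2\Big)\|\mathbf w\|^2 .
$$

As $p\varepsilon\le1/5$, it follows that $\|\mathbf w\|=O(\tau)$.

Next, we determine the group totals. Let $\mathbf X=(w_0,\|\mathbf w_{\mathcal R}\|,\|\mathbf w_{\mathcal C}\|)^T$ and $\boldsymbol\Delta=\mathbf X-\mathbf X^*$. We have $\alpha-\alpha^*=O(\tau)$. With $\alpha^*$ in place of $\alpha$, equation (7) turns the first bracket of (3) into $(p\varepsilon/2)q(M_{jk})$. Here $q(M_{jk})$ is the entry of $\mathbf H$ for the groups of $j$ and $k$, up to an error $O(\tau)$ between $\mathcal R$ and $\mathcal C$. Thus, for a feature $j$ in group $i$,

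$$
g_j=a(\|\mathbf X^*\|)-a(\|\mathbf X\|)+\frac{p\varepsilon}2(\mathbf H\boldsymbol\Delta)_i+O(\varepsilon\tau^2). \tag{9}
$$

Choose one feature $j(i)$ in each group, with positive weight if $X_i>0$. Then $\Delta_ig_{j(i)}\le\eta|\Delta_i|$. Indeed, either $|g_{j(i)}|\le\eta$, or else $X_i=0$, in which case $\Delta_i<0$ and $g_{j(i)}\ge-\eta$.

Multiply (9) by $\Delta_i$ and sum over the groups. The difference involving $a$ contributes a nonnegative amount, because $a$ is decreasing. Hence

$$
\frac{p\varepsilon\gamma}4\|\boldsymbol\Delta\|_2^2\le O(\varepsilon\tau^2)\|\boldsymbol\Delta\|,
$$

and so $\|\boldsymbol\Delta\|=O(\tau^2/\gamma)$. In particular, every $X_i$ is at least $\tau/2$, and both $w_0-\tau$ and $\alpha-\alpha^*$ are $O(\tau^2/\gamma)$.

Finally, we compare features within $\mathcal R$ and within $\mathcal C$. For such features, every nonzero term of the double sum in (3) contains $w_0$. Each of the following changes to (3) costs $O(\varepsilon^{3/2}\tau^3/\gamma)$:

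- replacing $\alpha$ by $\alpha^*$ in the two sums;
- replacing $w_0$ by $\tau$ in the double sum;
- for second moments between $\mathcal R$ and $\mathcal C$, dropping their squares in the first sum and their occurrences in the double sum.

Fix $j\in\mathcal R$ and $k\in\mathcal C$. In $g_j$, the ordered pairs $(0,k)$ and $(k,0)$ together produce the factor $2M_{0k}+M_{0j}=c$. In $g_k$, the corresponding factor is $2M_{0j}+M_{0k}=2c$. By (8), the coefficient of $w_k$ in $g_j$ is therefore

$$
\frac{p\varepsilon(1+\gamma)}2M_{jk}-\tau S_{jk}+\Gamma(A_{jk}-B_{jk})=-\Gamma A_{jk},
$$

while that of $w_j$ in $g_k$ is

$$
\frac{p\varepsilon(1+\gamma)}2M_{jk}-\tau S_{jk}+2\Gamma(A_{jk}-B_{jk})=-\Gamma B_{jk}.
$$

The remaining terms are $\kappa_1-\alpha+\zeta+(p\varepsilon/2)(\mathbf H\mathbf X)_i$, and are common to all features in group $i$. Denoting them by $d_{\mathcal R}$ and $d_{\mathcal C}$, we obtain

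$$
\begin{aligned}
g_j&=d_{\mathcal R}-\Gamma(\mathbf A\mathbf w_{\mathcal C})_j+O(\varepsilon^{3/2}\tau^3/\gamma),\\
g_k&=d_{\mathcal C}-\Gamma(\mathbf B^T\mathbf w_{\mathcal R})_k+O(\varepsilon^{3/2}\tau^3/\gamma).
\end{aligned} \tag{10}
$$

If $w_j>0$, then $g_j-g_{j'}\le2\eta$ for every $j'\in\mathcal R$. Divide this inequality by $\Gamma\|\mathbf w_{\mathcal C}\|=\Omega(\varepsilon^{3/2}\gamma^2\tau^2)$. By (10), every row of positive weight is within $O(\tau/\gamma^3)=O(m^{-2})$ of a best response to $\mathbf w_{\mathcal C}/\|\mathbf w_{\mathcal C}\|$. The same argument applies to the columns. ∎

*Proof of Theorem 4.* Use the construction with $n_0=\lceil\sigma^2/\tau^3\rceil$. It remains to obtain the prescribed penalty. Multiplying the data and the penalty by $b>0$ replaces $L(\mathbf v\mid\mathbf w)$ by $L(b\mathbf v\mid b\mathbf w)$, and $\mathbf G(\mathbf w)$ by $b\,\mathbf G(b\mathbf w)$.

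Take $b=\kappa/\kappa'$. For large $m$, we have $2/5\le\kappa'\le1/2$, so $2\kappa\le b\le1$ and the data remain in $[-1,1]^J$. Suppose that the scaled problem has $r(\mathbf w)\le\varepsilon^{3/2}m^{-25}$. Since $\tau^3=4^{-12}m^{-24}$, the vector $b\mathbf w$ satisfies the hypothesis of Lemma 3 for large $m$. Normalization removes the factor $b$. ∎

### 4.3 Consequences

**Corollary 1.** *Consider rational data in $[-1,1]^J$. In (a) and (b), fix rational $\kappa\in(0,1/3]$ and $\delta>0$.*

*(a) For every fixed rational $\sigma>0$, finding $\mathbf w$ with $r(\mathbf w)\le J^{-\delta}$ is PPAD-complete.*

*(b) If $\sigma$ is a positive integer given in unary, finding $\mathbf w$ with $r(\mathbf w)\le\sigma^{-3/2-\delta}$ is PPAD-complete.*

*(c) For any fixed rational $\sigma,\lambda,\theta>0$, it is PPAD-hard to find $\mathbf w\ge0$ that passes the stopping test, meaning that some minimizer $\mathbf v$ of $L(\cdot\mid\mathbf w)$ has $\|\mathbf v-\mathbf w\|_2<\theta$.*

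*Proof.* For hardness in (a), append identically zero features until $J^{-\delta}\le\sigma^{-3/2}m^{-25}$. They do not affect the other coordinates of $\mathbf G$. For (b), take $\sigma_0=1$ and $\sigma=\lceil m^{25/\delta}\rceil$. Both claims then follow from Theorems 3 and 4.

For membership, let $f(\mathbf w)$ be the projection of $\mathbf w-\mathbf G(\mathbf w)$ onto $[0,1/\kappa]^J$. On this box, $\mathbf G$ can be evaluated to any precision in polynomial time. By Lemma 1(a), it has a polynomially bounded Lipschitz constant $\Lambda$ in the $\ell_\infty$ norm. For a self-map of a box with these two properties, finding $\mathbf w$ with $\|f(\mathbf w)-\mathbf w\|_\infty\le\xi$ is in PPAD [12], [13].

Take $(1+\Lambda)\xi\le\kappa/4$, and form $\mathbf v$ by setting to zero the coordinates of $\mathbf w$ that are at most $\xi$. On the support of $\mathbf v$, we have $G_j(\mathbf w)\le\xi$, and hence $G_j(\mathbf v)\le(1+\Lambda)\xi$. Lemma 1(c) gives $\|\mathbf v\|\le1/(2\kappa)$. Thus no coordinate of $f(\mathbf w)$ equals $1/\kappa$, and $G_j(\mathbf w)\ge-\xi$ for every $j$. It follows that $r(\mathbf v)\le(1+\Lambda)\xi$, which meets either target for an inverse polynomial $\xi$.

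For (c), scale the construction by $b=\lambda/(N\kappa')=O(1/n_0)$. Suppose that $\mathbf w$ passes the test with minimizer $\mathbf v$. In the unscaled problem, $b\mathbf v$ minimizes $L(\cdot\mid b\mathbf w)$, so $\|b\mathbf v\|\le1/\kappa'$. Moreover, $\|b\mathbf v-b\mathbf w\|=O(\sqrt J/n_0)$. By Lemma 1(b), the residual of $b\mathbf v$ is $O(\sqrt J/n_0)$.

For a sufficiently large polynomial $n_0$, Lemma 3 therefore applies to $b\mathbf v$. Its blocks have norms at least $\tau/2$, so the normalized blocks of $\mathbf w$ and $\mathbf v$ differ by $O(m^{-2})$ in $\ell_1$ norm. Those of $\mathbf w$ thus form a $1/m$-approximate equilibrium. ∎

Part (c) includes the settings $\sigma=2$, $\lambda=1$, and $\theta=0.01$ used in the spiral experiments of [1]. Its instances have features of magnitude $O(1/N)$. In (a) and (b), the features that encode the game have a range bounded away from zero.

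## 5 DISCUSSION

Several ingredients above have earlier origins. The objective $F$ is a variant of the logarithmic NCA objective [5]. The second stage of Algorithm 1 is a constructive use of Ekeland's principle [15], by which a near minimizer has a nearly stationary point close to it. Failure of retraining without strong convexity appears in [9], and hardness near the edge of contraction appears in [10]. The new elements are the encoding of an arbitrary game in the low-order moments of one class, and the matching exponent $3/2$.

Both bounds come from the same property of LOGO. Each $\mathbf z_n$ is the gradient of $\phi_n$, but the loss is evaluated at $\rho_n=\mathbf w^T\nabla\phi_n$. Were it evaluated at $\phi_n$, the field $\mathbf G$ would be $\nabla F$. The discrepancy is $O(1/\sigma)$, which is small enough to give (2) and still produces the unequal factors $c$ and $2c$ in Lemma 3. By [7] and Corollary 1, finding approximate solutions of LOGO cannot be reduced to gradient descent on an efficiently computable smooth objective, unless $\mathrm{PPAD}\subseteq\mathrm{PLS}$.

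These are worst-case results, and they do not conflict with the convergence observed in [1]. If the vectors $\mathbf z_n(0)$ span $\mathbb R^J$, then strong convexity and Lemma 1(b) do give a contraction beyond a kernel width that depends on the data. This condition requires $N\ge J$. The constants in Theorem 2 grow as $\lambda/N$ decreases, and we have not determined the optimal dependence on that ratio.

## References

1. Sun Y, Todorovic S, Goodison S. Local-Learning-Based Feature Selection for High-Dimensional Data Analysis. IEEE Trans. Pattern Analysis and Machine Intelligence. 2010; 32(9):1610–1626.
2. Kira K, Rendell LA. A Practical Approach to Feature Selection. Proc. Ninth Int'l Conf. Machine Learning; 1992. p. 249–256.
3. Sun Y, Li J. Iterative RELIEF for Feature Weighting. Proc. 23rd Int'l Conf. Machine Learning; 2006. p. 913–920.
4. Gilad-Bachrach R, Navot A, Tishby N. Margin Based Feature Selection: Theory and Algorithms. Proc. 21st Int'l Conf. Machine Learning; 2004. p. 43–50.
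5. Goldberger J, Roweis S, Hinton G, Salakhutdinov R. Neighbourhood Components Analysis. Advances in Neural Information Processing Systems 17; 2005. p. 513–520.
6. Argenziano R, Gilboa I. Second-Order Induction in Prediction Problems. Proc. Nat'l Academy of Sciences USA. 2019; 116(21).
7. Fearnley J, Goldberg PW, Hollender A, Savani R. The Complexity of Gradient Descent: CLS = PPAD ∩ PLS. J. ACM. 2023; 70(1).
8. Vlatakis-Gkaragkounis EV, Xiong P. On the Complexity of Finding Fixed Points for Set-Valued Contractions. arXiv:2609.14101; 2026.
9. Perdomo JC, Zrnic T, Mendler-Dünner C, Hardt M. Performative Prediction. Proc. 37th Int'l Conf. Machine Learning; 2020.
10. Anagnostides I, Chauhan R, Panageas I, Sandholm T, Yan J. On the Computational Complexity of Performative Prediction. arXiv:2601.20180; 2026.
11. Chen X, Deng X, Teng SH. Settling the Complexity of Computing Two-Player Nash Equilibria. J. ACM. 2009; 56(3). See Theorem 1.2 of arXiv:0704.1678.
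12. Papadimitriou CH. On the Complexity of the Parity Argument and Other Inefficient Proofs of Existence. J. Computer and System Sciences. 1994; 48(3):498–532.
13. Etessami K, Yannakakis M. On the Complexity of Nash Equilibria and Other Fixed Points. SIAM J. Computing. 2010; 39(6):2531–2597.
14. Alon N, Babai L, Itai A. A Fast and Simple Randomized Parallel Algorithm for the Maximal Independent Set Problem. J. Algorithms. 1986; 7(4):567–583.
15. Ekeland I. On the Variational Principle. J. Mathematical Analysis and Applications. 1974; 47(2):324–353.
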